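# Sharp Resolution Limits of Axial-Coupled Reconstruction for Compressive Sensing Light-Sheet Microscopy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressive sensing light-sheet microscopy (CS-LSM), one exposure records $R$ axial slices through binary masks. Jia et al. recently added a quadratic axial coupling term to slice-wise reconstruction and observed a gain in quality. We determine how much resolution this term can provide when the slice prior is total variation. For volumes of average slope at most $1/\ell$, the optimally tuned worst-case error has order $\min\{1,\ell_*/\ell\}$, apart from a term smaller than any power of $1/R$. We find the resolution length $\ell_*$ up to absolute constants. With independent Bernoulli masks, it is $R^{1/2}(\log R)^{3/4}$ without coupling and $R^{1/2}$ with coupling, and no decoder has a uniform guarantee of better order. If each mask is held for $q$ consecutive slices, the coupled model has resolution length $q+(R/q)^{1/2}(\log 2q)^{3/4}$, whose minimum has order $R^{1/3}(\log R)^{1/2}$. No choice of masks and decoder goes below order $(R\log R)^{1/3}$.

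## 1. Introduction

Imaging a beating heart at cellular resolution requires more planes per second than a camera can read out. CS-LSM addresses this limit by modulating $R$ axial slices with a digital micromirror device and summing them in one exposure [1]. Video and spectral snapshot compressive imaging use the same measurement model [2]. A larger compression ratio $R$ gives faster acquisition, but the smallest recoverable feature grows with $R$.

Jia et al. [1] proposed two reconstruction models for this system. Their slice-based model applies a two-dimensional prior, such as total variation (TV) [3], to each slice. Their axial-coupled model also penalizes squared differences between neighboring slices. In their TV experiments, coupling helps at every tested compression ratio. Their theory concerns convergence of the solver, which leaves a natural question: *how much resolution does axial coupling buy, as a function of $R$, and are independent random masks the right masks for it?*

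Existing recovery guarantees do not answer this question, although TV is a standard prior in snapshot imaging [4]. Jalali and Yuan [5] bounded the error of compression-based decoders for Gaussian masks. Zhao and Jalali [6] extended that analysis to binary masks, including Markov masks. Their bounds and experiments favor independence between frames. Both works give upper bounds for a fixed signal in terms of a compression code, without matching lower bounds. Guarantees for TV minimization [7, 8] use dense random or incoherent measurements, whereas a CS-LSM measurement sees only one column of voxels.

We obtain matching upper and lower bounds for both TV models. We also consider masks that are held fixed over runs of $q$ slices. Slowly varying codes have appeared before, in single-bump exposures [9] and dual-scale masks [10]; our contribution is their sharp error law.

The exponent $3/4$ in our results comes from the Leighton–Shor matching theorem [11, 12], which we use in the form given by Ding and Wirth [13]. That this logarithm disappears in three dimensions is known for perimeter penalties in random-field models [14]. Our proofs also borrow the Haar analysis of TV [15], an $\ell_1$ symmetrization argument [16], and the strengthened Cauchy–Schwarz inequality of multilevel methods [17].

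Our contributions are the following.

- For independent Bernoulli masks, axial coupling improves the resolution length by a factor of exact order $(\log R)^{3/4}$, from $R^{1/2}(\log R)^{3/4}$ to $R^{1/2}$ (Corollary 4.5).
- For these masks, no decoder, including any plug-and-play method, has a uniform guarantee of better order than the axial-coupled TV model (Theorem 4.6).
- For held masks, we find the resolution length at every run length $q$. The best choice lowers the exponent of $R$ from $1/2$ to $1/3$ (Corollary 4.5).
- Held masks are optimal among all masks and decoders up to a factor of order $(\log R)^{1/6}$ (Theorem 4.7).

Section 2 specifies the models and the error measure. Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Section 5 discusses what remains open.

## 2. Reconstruction Models

We describe the acquisition in Section 2.1, the two reconstruction models in Section 2.2, and the notion of resolution in Section 2.3.

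### 2.1. Forward model and notation

Write $[t]=\{1,\dots,t\}$. A slice is a function on $\Omega=[W]^2$, which has $p=W^2$ pixels $i=(i_1,i_2)$. A volume $v=(v_1,\dots,v_S)$ has $S=NR$ slices. As in [1], the $N$ shots share the masks $\phi_1,\dots,\phi_R$, and the data for a volume $x$ are

$$
b=Ax+\eta,\qquad (Ax)_j=\sum_{r=1}^R\phi_r\odot x_{(j-1)R+r},\quad j\in[N].
$$

Here $\odot$ is the pixelwise product and $\eta$ is noise. The $R$ values of $v$ at pixel $i$ in shot $j$ form the *ray* $v^{(j)}(i)\in\mathbb R^R$.

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. To avoid rounding, $q\le R\le W$ are powers of two. Throughout, $R$ exceeds a sufficiently large absolute constant. No constant depends on $W$ or $N$.

**Assumption 2.1.** Let $m=R/q$, and let $\varphi_1,\dots,\varphi_m\in\{0,1\}^\Omega$ have independent Bernoulli$(1/2)$ entries. The masks are $\phi_r=\varphi_{\lceil r/q\rceil}$.

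This assumption is in force everywhere except in Theorem 4.7. The case $q=1$ is our model for the random binary masks of [1]. The $q$ consecutive slices that share a mask form a *run*.

### 2.2. Slice-based and axial-coupled reconstruction

For a square $B\subset\mathbb Z^2$, let $\mathrm{TV}_B(f)$ be the sum of $|f(i)-f(i')|$ over adjacent pairs in $B$, and put $\mathrm{TV}=\mathrm{TV}_\Omega$. Let $\mathrm{TV}_0(f)$ be the same sum over $\mathbb Z^2$, with $f$ extended by zero. For a stack of slices, these quantities are summed over the slices.

The models of [1] minimize

$$
F(v)=\frac12\|Av-b\|_2^2+\lambda\sum_{n=1}^S\psi(v_n)+\frac\gamma2\|Dv\|_2^2, \tag{2.1}
$$

where $(Dv)_n=v_n-v_{n-1}$, $v_0=v_S$, $\lambda>0$ and $\gamma\ge0$. The slice-based model has $\gamma=0$. We take $\psi$ to be anisotropic or isotropic TV, so that $2^{-1/2}\mathrm{TV}\le\psi\le\mathrm{TV}$. Minimizers exist, since $F$ is coercive modulo a subspace along which it is constant. The reported reconstruction is $\Pi\hat v$, where $\hat v$ is a minimizer and $\Pi$ clips each voxel to $[0,1]$.

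### 2.3. Error measure and resolution length

Define the lateral and axial slopes by

$$
\sigma_{xy}(v)=\frac{\mathrm{TV}(v)}{pS},\qquad \sigma_z(v)=\frac{\|Dv\|_2}{\sqrt{pS}},\qquad \sigma(v)=\max\{\sigma_{xy}(v),\sigma_z(v)\}.
$$

The volumes with feature size $\ell>0$ form the class

$$
\mathcal X_\ell=\{x\in[0,1]^{pS}:\sigma(x)\le1/\ell\}.
$$

We measure error by the root-mean-square value along a ray, averaged over rays:

$$
\operatorname{err}(h)=\frac1{pN}\sum_{j\in[N]}\sum_{i\in\Omega}\frac{\|h^{(j)}(i)\|_2}{\sqrt R}.
$$

This norm lies between $\|h\|_1/(pS)$ and $\|h\|_2/\sqrt{pS}$. Blurring over $\ell_*$ voxels causes an error of order $\ell_*/\ell$ on $\mathcal X_\ell$. We therefore call $\ell_*$ the *resolution length* of a method whose worst-case error has order $\min\{1,\ell_*/\ell\}$.

Put

$$
\Lambda(t)=(\log2t)^{3/4},\qquad \varepsilon_R=\exp\big(-c_0(\log R)^{3/2}\big),
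$$

where $c_0>0$ is a small absolute constant. Table 1 defines the two cases that we analyze and the value of $\ell_*$ in each.

**Table 1.** The two cases of the analysis.

| Case | Run length | Coupling weight | $\ell_*$ |
|---|---|---|---|
| (S) slice-based | $q=1$ | $\gamma=0$ | $\sqrt R\,\Lambda(R)$ |
| (A) axial-coupled | $1\le q\le R$ | $\gamma\ge0$ | $q+\sqrt{R/q}\,\Lambda(q)$ |

## 3. Error Analysis

We first recall some facts about TV. Lemmas 3.1 and 3.2 then bound the correlation of white noise with regular stacks of slices. Theorem 3.3 turns this bound into an inequality for the masks, and Theorem 3.4 gives the recovery guarantee.

If $f$ is a function with mean $\bar f$ on a square $B$ of side $t$, the discrete Poincaré, trace and Sobolev inequalities give

$$
\|f-\bar f\|_1\le t\,\mathrm{TV}_B(f),\qquad \mathrm{TV}_0(f-\bar f)\le7\,\mathrm{TV}_B(f),\qquad \|f\|_2\le \mathrm{TV}_0(f). \tag{3.1}
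$$

For a sequence $a$ of length $t$, write $\partial a=(a_{k+1}-a_k)_{k<t}$. Then

$$
\|a-\bar a\|_2\le(t-1)\|\partial a\|_2. \tag{3.2}
$$

For $\xi\in\mathbb R^B$, define

$$
\|\xi\|_*=\max\{\langle\xi,f\rangle:f\in\mathbb R^B,\ \mathrm{TV}_0(f)\le1\}
=\max_{\emptyset\ne U\subset B}\frac{|\sum_{i\in U}\xi(i)|}{\mathrm{TV}_0(1_U)}.
$$

The equality is the coarea formula, and the last maximum is attained on a connected set. Restricting a function to a square does not increase $\mathrm{TV}_0$. Hence $\|\xi\|_*$ is unchanged if $B$ is enlarged and $\xi$ is extended by zero.

We use the following result of Ding and Wirth [13, Theorem 1.6, Proposition 2.2 and equation (11)]. If $g$ has independent standard normal entries on a square of side $t$, then

$$
c\Lambda(t)\le\mathbb E\|g\|_*\le C\Lambda(t). \tag{3.3}
$$

By (3.1), $\|\cdot\|_*\le\|\cdot\|_2$. Gaussian concentration therefore gives an absolute constant $C_0$ such that

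$$
\mathbb P\big(\|g\|_*>C_0\Lambda(t)\big)\le(2t)^{-6}. \tag{3.4}
$$

The first lemma shows how axial differences absorb noise that changes from slice to slice.

**Lemma 3.1.** *Let $X_1,\dots,X_m$ be independent, identically distributed and symmetric, and let $\theta>0$. There are random variables $M_k\ge0$ with $\mathbb EM_k^2\le C\theta^{-6}\,\mathbb EX_1^8$ such that, on the event $|\sum_kX_k|\le\theta m$,*

$$
\sum_{k=1}^mX_kf_k\le\theta\|f\|_1+\sum_{k=1}^{m-1}M_k|f_{k+1}-f_k|\qquad\text{for all }f\in\mathbb R^m.
$$

*Proof.* For an interval $I\subset[m]$, put $X(I)=\sum_{k\in I}X_k$. Let $M_k$ be the maximum of $|X(I)|\,1\{|X(I)|>\theta|I|\}$ over intervals that end at $k$ or start at $k+1$. Khintchine's inequality gives $\mathbb EX(I)^8\le C|I|^4\,\mathbb EX_1^8$. There are at most two such intervals of each length, so

$$
\mathbb EM_k^2\le\sum_I\frac{\mathbb EX(I)^8}{(\theta|I|)^6}\le C\theta^{-6}\,\mathbb EX_1^8.
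$$

Write $f=\int_0^\infty(1_{\{f>t\}}-1_{\{f<-t\}})\,dt$, and split each level set into maximal intervals. The interval $[m]$ satisfies $|X([m])|\le\theta m$ by assumption. Any other interval $I$ has a boundary edge $(k,k+1)$ and satisfies $|X(I)|\le\theta|I|+M_k$. Different intervals of one level set have different boundary edges. The levels for which $(k,k+1)$ is a boundary edge have total measure $|f_{k+1}-f_k|$. Integration in $t$ proves the claim. ∎

Fix a square $Q\subset\Omega$ of side $R$. For a stack $u=(u_1,\dots,u_m)$ of slices on $Q$, let $u(i)\in\mathbb R^m$ collect the values at pixel $i$, and put $\|u\|_{2,1}=\sum_{i\in Q}\|u(i)\|_2$. Let $\mathcal S$ be one of the seminorms

$$
\mathcal S_1(u)=\Lambda(R)\,\mathrm{TV}_Q(u),\qquad
\mathcal S_2(u)=\Lambda(q)\,\mathrm{TV}_Q(u)+m^{3/2}\|\partial u\|_2,
$$

where $\partial$ acts on the index $k$. We allow $\mathcal S_2$ only when $q\le\sqrt R$, so that $m\ge\sqrt R$. Define the norm $\mathcal N(u)=\mathcal S(u)+R^{-1/2}\|u\|_{2,1}$, with dual norm $\mathcal N^*$.

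**Lemma 3.2.** *Let $g$ be standard Gaussian on $Q\times[m]$. There is an absolute constant $C_1$ such that $\mathbb E(\mathcal N^*(g)-C_1)_+\le\varepsilon_R/6$.*

*Proof.* We show that $\mathcal N^*$ has Lipschitz constant at most $C/\Lambda(R)$ and that $\mathcal N^*(g)$ has median at most $C$. Gaussian concentration then gives $\mathbb P(\mathcal N^*(g)>C+t)\le e^{-ct^2\Lambda(R)^2}$, and integration over $t\ge1$ finishes the proof.

Write $u=\bar u+u^\circ$, where $\bar u$ replaces each slice by its mean on $Q$. Then

$$
\|\bar u\|_2\le R^{-1}\|u\|_{2,1}\le R^{-1/2}\mathcal N(u). \tag{3.5}
$$

*Lipschitz constant.* By (3.1), $\|u^\circ\|_2\le7\mathcal S_1(u)/\Lambda(R)$. For $\mathcal S_2$, let $f$ be the average of the slices of $u^\circ$. By (3.1) and (3.2),

$$
\|u^\circ\|_2\le\sqrt m\,\|f\|_2+m\|\partial u\|_2\le7m^{-1/2}\mathrm{TV}_Q(u)+m\|\partial u\|_2\le CR^{-1/4}\mathcal S_2(u).
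$$

In both cases $\|u\|_2\le C\mathcal N(u)/\Lambda(R)$, which is the required Lipschitz bound.

*Median.* We have $\langle g,\bar u\rangle=\langle\bar g,\bar u\rangle$ and $\mathbb E\|\bar g\|_2^2=m\le R$. By (3.5), with probability at least $0.9$, $\langle g,\bar u\rangle\le C\mathcal N(u)$ for all $u$. It suffices to prove that, with probability at least $0.8$,

$$
\langle g,u^\circ\rangle\le C\mathcal S(u)\qquad\text{for all }u. \tag{3.6}
$$

For $\mathcal S_1$, this follows from (3.1), (3.4) and a union bound over the $m$ slices.

For $\mathcal S_2$, use the orthonormal Haar basis of the mean-zero functions on $Q$. At level $\alpha\in[\log_2R]$, each dyadic square of side $2^\alpha$ supports three basis functions $H$, with values $\pm2^{-\alpha}$. The first inequality in (3.1) gives

$$
\sum_{H\text{ of level }\alpha}|\langle f,H\rangle|\le3\,\mathrm{TV}_Q(f). \tag{3.7}
$$

Let $q=2^{\alpha_0}$. For a dyadic square $B$ of side $q$, call the pair $(B,k)$ *bad* if $\|g_k|_B\|_*>C_0\Lambda(q)$. Define

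$$
X_{H,k}=\begin{cases}\langle g_k,H\rangle,&H\text{ of level }\alpha>\alpha_0,\\
\langle g_k,H\rangle\,1\{(B,k)\text{ is bad}\},&H\text{ of level }\alpha\le\alpha_0,\text{ supported in }B.\end{cases}
$$

The Haar functions supported in $B$ span the mean-zero functions on $B$. By (3.1), their contribution to $\langle g_k,u_k^\circ\rangle$ is at most $7\|g_k|_B\|_*\mathrm{TV}_B(u_k)$. Applying this to the pairs that are not bad gives

$$
\langle g,u^\circ\rangle\le7C_0\Lambda(q)\,\mathrm{TV}_Q(u)+\sum_H\sum_kX_{H,k}\langle u_k,H\rangle. \tag{3.8}
$$

For fixed $H$, the variables $X_{H,k}$ are independent, identically distributed and symmetric. Each is bounded in modulus by the modulus of a standard normal variable, so $\mathbb Ee^{tX_{H,k}}=\mathbb E\cosh(tX_{H,k})\le e^{t^2/2}$. The eighth moment is at most $C$. For $\alpha\le\alpha_0$ it is at most $Cq^{-3}$, by (3.4) and Cauchy–Schwarz.

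Set $\theta_\alpha=2^{-|\alpha-\alpha_0|/6}+m^{-1/4}$. Since $m\ge\sqrt R$, we have $\sum_\alpha\theta_\alpha\le C$. Outside an event of probability at most $2R^2e^{-\sqrt m/2}\le0.1$, every $H$ satisfies $|\sum_kX_{H,k}|\le m^{3/4}$.

Apply Lemma 3.1 to each $H$ of level $\alpha$ with $\theta=\theta_\alpha$. By (3.7), Cauchy–Schwarz and Bessel's inequality, the double sum in (3.8) is at most

$$
C\,\mathrm{TV}_Q(u)+\Big(\sum_{H,k}M_{H,k}^2\Big)^{1/2}\|\partial u\|_2.
$$

There are $3R^24^{-\alpha}$ functions of level $\alpha$, so

$$
\mathbb E\sum_{H,k}M_{H,k}^2\le CmR^2\Big(q^{-3}\sum_{\alpha\le\alpha_0}4^{-\alpha}\frac q{2^\alpha}+\sum_{\alpha>\alpha_0}4^{-\alpha}\frac{2^\alpha}q\Big)\le\frac{CmR^2}{q^2}=Cm^3.
$$

Markov's inequality now yields (3.6). ∎

We next pass from Gaussian noise to binary masks. Subtracting the measurements at adjacent pixels removes the nonzero mean of the masks.

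**Theorem 3.3.** *With probability at least $1-\varepsilon_R$, every stack $u$ on $Q$ satisfies*

$$
\|u\|_{2,1}\le C\Big\|\sum_{k=1}^m\varphi_k\odot u_k\Big\|_1+C\mathcal S(u). \tag{3.9}
$$

*Proof.* Let $Q'$ consist of the odd-numbered columns of $Q$, and let $i'$ be the right neighbor of $i\in Q'$. The vectors $\xi(i)=\varphi(i)-\varphi(i')$ have independent symmetric entries in $\{0,\pm1\}$. Put $Y(u)=\sum_{i\in Q'}|\langle\xi(i),u(i)\rangle|$. The identity

$$
\langle\xi(i),u(i)\rangle=\langle\varphi(i),u(i)\rangle-\langle\varphi(i'),u(i')\rangle+\langle\varphi(i'),u(i')-u(i)\rangle
$$

gives $Y(u)\le\|\sum_k\varphi_k\odot u_k\|_1+\mathrm{TV}_Q(u)$.

Each entry of $\xi$ is half the difference of two independent signs. Khintchine's inequality thus gives $\mathbb E|\langle\xi(i),u(i)\rangle|\ge\frac12\|u(i)\|_2$, and hence $\|u\|_{2,1}\le4\,\mathbb EY(u)+\mathrm{TV}_Q(u)$. With $Z=\sup_{\mathcal N(u)\le1}|Y(u)-\mathbb EY(u)|$, we obtain

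$$
\|u\|_{2,1}\le4\Big\|\sum_k\varphi_k\odot u_k\Big\|_1+5\,\mathrm{TV}_Q(u)+4Z\,\mathcal N(u). \tag{3.10}
$$

Extend $\xi$ by zero to $Q$, and let $\Psi(t)=(t-6C_1)_+$. Symmetrization [18, Lemma 2.3.6] and the contraction principle [19, Theorem 4.12] apply to every convex nondecreasing $\Psi$. With independent signs $\epsilon_i$, they give

$$
\mathbb E\Psi(Z)\le\mathbb E\Psi\Big(2\sup_{\mathcal N(u)\le1}\Big|\sum_{i\in Q'}\epsilon_i|\langle\xi(i),u(i)\rangle|\Big|\Big)\le\mathbb E\Psi\big(4\mathcal N^*(\xi)\big).
$$

We may realize $\xi$ as $|\xi|\odot\operatorname{sign}(g)$ with $g$ standard Gaussian and independent of $|\xi|$. Then $\xi=\sqrt{\pi/2}\,\mathbb E[g\mid\xi]$. By Jensen's inequality and Lemma 3.2,

$$
\mathbb E\Psi(Z)\le\mathbb E\Psi\big(6\mathcal N^*(g)\big)\le\varepsilon_R.
$$

Hence $Z\le6C_1+1$ with probability at least $1-\varepsilon_R$. Since $R$ is large, the term $4ZR^{-1/2}\|u\|_{2,1}$ in (3.10) can then be absorbed into the left side. ∎

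**Theorem 3.4.** *Consider case (S), or case (A) with $\gamma=\lambda\ell$. There is a random variable $\beta\ge0$, depending only on the masks, with $\mathbb E\beta\le\varepsilon_R$ and the following property. For all $\ell,\lambda>0$, all $x\in\mathcal X_\ell$, all noise with $\|\eta\|_2^2\le\lambda pS/\ell$, and all $\hat v$ with $F(\hat v)\le F(x)$,*

$$
\operatorname{err}(\Pi\hat v-x)\le C\,\frac{\ell_*}\ell+C\sqrt{\frac\lambda{q\ell}}+\beta .
$$

*Proof.* Put $h=\hat v-x$. Since $F(\hat v)\le F(x)\le2\lambda pS/\ell$, we have

$$
\sigma_{xy}(h)\le\frac C\ell,\qquad \|Ah\|_2\le3\sqrt{\frac{\lambda pS}\ell},\qquad\text{and, in case (A),}\quad\sigma_z(h)\le\frac3\ell. \tag{3.11}
$$

Use $\mathcal S_2$ in case (A) with $q\le\sqrt R$, and $\mathcal S_1$ otherwise. Partition $\Omega$ into squares $Q$ of side $R$, and let $\beta$ be the fraction on which (3.9) fails. Because of clipping, these squares contribute at most $\beta$ to the error. Elsewhere we use $|\Pi\hat v-x|\le|h|$.

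Fix a remaining square $Q$ and a shot $j$. Let $h'$ be the restriction of $h$ to this square and shot, and let $u_k$ be the average of $h'$ over run $k$. Then

$$
q\sum_k\varphi_k\odot u_k=(Ah)_j|_Q,\qquad \mathrm{TV}_Q(u)\le\frac{\mathrm{TV}_Q(h')}q,\qquad \|\partial u\|_2\le\sqrt q\,\|\partial h'\|_2.
$$

The last inequality follows from $\|\partial u\|_2^2\le q^{-1}\sum_r\|h'_{r+q}-h'_r\|_2^2\le q\|\partial h'\|_2^2$. Applying (3.2) within each run also gives

$$
\frac{\|h'(i)\|_2}{\sqrt R}\le\frac{\|u(i)\|_2}{\sqrt m}+(q-1)\frac{\|\partial h'(i)\|_2}{\sqrt R}.
$$

Sum over $i\in Q$, apply (3.9), and sum over the at most $pN/R^2$ pairs $(Q,j)$. For $\mathcal S_2$, Cauchy–Schwarz yields

$$
\operatorname{err}(\Pi\hat v-x)\le(q-1)\sigma_z(h)+\frac{C\|Ah\|_2}{\sqrt{q\,pS}}+C\sqrt m\,\big[\Lambda(q)\sigma_{xy}(h)+\sigma_z(h)\big]+\beta. \tag{3.12}
$$

For $\mathcal S_1$, the bracket is replaced by $\Lambda(R)\sigma_{xy}(h)$. In case (S), the bound then contains no axial slope. In case (A) with $q>\sqrt R$, we have $\Lambda(R)\le2\Lambda(q)$. Substituting (3.11) proves the theorem. ∎

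## 4. Sharpness Analysis

Section 4.1 shows that no tuning of (2.1) improves the order in Theorem 3.4. Section 4.2 treats arbitrary decoders and arbitrary masks.

### 4.1. Lower bounds for the two models

We show that the data of a sinusoidal grating can be reproduced exactly by a faint speckle pattern. When the period is well below $\ell_*$, the regularizer prefers the speckle.

We use a coarse-graining inequality. Cut a square into cells of side $t$, and let $\xi'$ be the array of cell sums of $\xi$. Testing against functions that are constant on cells gives

$$
\|\xi\|_*\ge t^{-1}\|\xi'\|_*. \tag{4.1}
$$

**Lemma 4.1.** *If $X$ has independent, symmetric, integrable entries on a square $B$ of side $s$, then*

$$
\mathbb E\|X\|_*\ge c\,\Lambda(s)\,s^{-2}\sum_{i\in B}\mathbb E|X(i)|.
$$

*Proof.* For finitely supported $a\ge0$ on $\mathbb Z^2$, put $\Gamma(a)=\mathbb E\|\epsilon\odot a\|_*$, where $\epsilon$ has independent random signs. This function is convex, positively homogeneous, translation invariant, and nondecreasing in each entry. With $a=\mathbb E|X|$, Jensen's inequality gives $\mathbb E\|X\|_*=\mathbb E\Gamma(|X|)\ge\Gamma(a)$.

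The average of the translates of $a$ by $\{1-s,\dots,s-1\}^2$ equals $\|a\|_1/(2s-1)^2$ on $B$. Therefore $\Gamma(a)\ge\|a\|_1\Gamma(1_B)/(4s^2)$.

To bound $\Gamma(1_B)$, let $t=\lfloor s^{1/3}\rfloor$ and take a $t\times t$ array of cells of side $t^2$ inside $B$. By (4.1), $\Gamma(1_B)\ge\mathbb E\|Y\|_*$, where the $t^2$ entries of $Y$ are independent normalized sums of $t^4$ signs. The mean central limit theorem [20] couples each entry to a standard normal variable at $L^1$ distance at most $Ct^{-2}$. Since $\|\cdot\|_*\le\|\cdot\|_1$, (3.3) gives $\Gamma(1_B)\ge c\Lambda(t)-C$. A single pixel gives $\Gamma(1_B)\ge1/4$. Together these bounds imply $\Gamma(1_B)\ge c\Lambda(s)$. ∎

**Lemma 4.2.** *Let $B$ be a square of side $s^2$, cut into cells $K$ of side $s$, and let $\varphi$ be uniform on $\{0,1\}^B$. For each $y\in\mathbb R^B$ there is a map $f_y:\{0,1\}^B\to\mathbb R^B$ such that*

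$$
\mathbb E[\varphi\odot f_y(\varphi)]=y,\qquad \max_\varphi\mathrm{TV}_0(f_y(\varphi))\le\frac{Cs^3}{\Lambda(s)}\max_K\|y|_K\|_2 .
$$

*Proof.* Consider the vectors $\mathbb E[\varphi\odot f(\varphi)]$, where $f$ ranges over maps with $\max_\varphi\mathrm{TV}_0(f(\varphi))\le1$. They form a compact convex set with support function $z\mapsto\mathbb E\|\varphi\odot z\|_*$.

The signs $\epsilon=\varphi-(1-\varphi)$ satisfy $\mathbb E\|\epsilon\odot z\|_*\le2\,\mathbb E\|\varphi\odot z\|_*$. Apply (4.1), Lemma 4.1 and Khintchine's inequality to the cell sums of $\epsilon\odot z$. This gives

$$
\mathbb E\|\varphi\odot z\|_*\ge c\,\Lambda(s)s^{-3}\sum_K\|z|_K\|_2.
$$

The right side is the support function of $\{y:\max_K\|y|_K\|_2\le c\Lambda(s)s^{-3}\}$. This ball is therefore contained in the convex set, and scaling proves the lemma. ∎

The next lemma replaces the expectation by an average over the actual masks. To retain independence, each half of the masks reproduces the signal generated by the other half.

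**Lemma 4.3.** *Let $w\in[-1,1]^{pS}$ be deterministic, with every ray summing to zero. Suppose $m\ge2$, and let $s$ be a power of two with $s^6\le m$. There is a volume $e$, depending on the masks, such that*

$$
Ae=Aw,\qquad \mathbb E\sigma_{xy}(e)\le\frac C{\sqrt m\,\Lambda(s)},\qquad \mathbb E\sigma_z(e)\le\frac{Cs^2}{\sqrt R}.
$$

*Proof.* Partition $\Omega$ into squares $B$ of side $s^2$, and fix one square and one shot. Let $\tilde w_k$ be the average of $w$ over run $k$, restricted to $B$. Split $[m]$ into halves $I$ and $I^c$. Since $\sum_k\tilde w_k=0$,

$$
y:=\sum_k\varphi_k\odot\tilde w_k=y^I+y^{I^c},\qquad y^I:=\sum_{k\in I}(\varphi_k-\tfrac12)\odot\tilde w_k.
$$

The entries of $y^I$ are independent, with second moments at most $m$ and fourth moments at most $Cm^2$. Thus $\|y^I|_K\|_2^2$ has mean at most $s^2m$ and variance at most $Cs^2m^2$. There are $s^2$ cells, so

$$
\mathbb E\max_K\|y^I|_K\|_2^2\le s^2m+(Cs^4m^2)^{1/2}\le Cs^2m.
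$$

Let $\tau$ be the bound on $\mathrm{TV}_0$ that Lemma 4.2 provides for $y^I$. Then $\mathbb E\tau^2\le Cs^8m/\Lambda(s)^2$.

For $k\in I^c$, set $e_k=(2/m)f_{y^I}(\varphi_k|_B)$. By (3.1), $\|e_k\|_2\le\mathrm{TV}_0(e_k)\le2\tau/m$. Given the masks indexed by $I$, the vectors $\varphi_k\odot e_k$ are independent with mean $2y^I/m$. Their sum therefore differs from $y^I$ by at most $2\tau^2/m$ in conditional mean square.

Define $e_k$ for $k\in I$ in the same way from $y^{I^c}$, and put $\delta=y-\sum_k\varphi_k\odot e_k$. We obtain

$$
\mathbb E\sum_k\mathrm{TV}_0(e_k)\le\frac{Cs^4\sqrt m}{\Lambda(s)},\qquad \mathbb E\sum_k\|e_k\|_2^2\le Cs^8,\qquad \mathbb E\|\delta\|_2^2\le Cs^8. \tag{4.2}
$$

If all masks vanish at pixel $i$, then $\delta(i)=0$. Otherwise, add $\delta(i)$ to $e_k(i)$ for the first $k$ with $\varphi_k(i)=1$. Now $\sum_k\varphi_k\odot e_k=y$ exactly. This correction adds at most $4\|\delta\|_1\le4s^2\|\delta\|_2$ to the total variation, and its expected cost is at most $Cs^6\le Cs^4\sqrt m/\Lambda(s)$. The first two bounds in (4.2) thus remain valid with larger constants.

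Repeat $e_k$ on the $q$ slices of run $k$, and assemble all squares and shots into a volume $e$. Then $Ae=Aw$. Each square and shot contains $s^4R$ voxels. Its contributions to $\mathrm{TV}(e)$ and $\|De\|_2^2$ can be bounded by $q\sum_k\mathrm{TV}_0(e_k)$ and $4\sum_k\|e_k\|_2^2$, respectively. The stated estimates follow from (4.2). ∎

**Theorem 4.4.** *Consider case (S) or (A), and let $\ell>0$. There is a sinusoidal grating $x\in\mathcal X_\ell$, independent of the masks, for which the following holds with probability at least $0.9$. For every $\lambda>0$, every $\gamma$ allowed in that case, and every minimizer $\hat v$ of (2.1) with $b=Ax$,*

$$
\operatorname{err}(\Pi\hat v-x)\ge c\min\{1,\ell_*/\ell\}.
$$

*Proof.* Let $T\in[4,R]$ be a power of two, to be chosen below. Put

$$
w_n(i)=\cos\frac{2\pi(i_1+n)}T,\qquad a=\min\Big\{\frac12,\frac T{2\pi\ell}\Big\},\qquad x=\frac12+aw. \tag{4.3}
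$$

Every ray of $w$ sums to zero, $\sigma(w)\le2\pi/T$, and $\|w\|_1\ge\|w\|_2^2=pS/2$. In particular, $x\in\mathcal X_\ell$.

Pair the voxels at distance $T/2$ within each period, either along $i_1$ or along $n$. The two values of $w$ in a pair are opposite, and each grid edge lies between at most $T/2$ pairs. Summing the triangle inequality over the pairs shows that every volume $v$ satisfies

$$
\operatorname{err}(v-x)\ge\frac{\|v-x\|_1}{pS}\ge\frac a2-\frac T2\min\{\sigma_{xy}(v),\sigma_z(v)\}. \tag{4.4}
$$

Suppose that $Ae=Aw$. Then $\frac12+ae$ fits the data exactly, so the regularizer at $\hat v$ is at most its value at $\frac12+ae$. If $\gamma=0$, this gives $\sigma_{xy}(\hat v)\le\sqrt2\,a\,\sigma_{xy}(e)$. If $\gamma>0$, either that inequality holds or $\sigma_z(\hat v)\le a\,\sigma_z(e)$.

Let $\Sigma=\sigma_{xy}(e)$ in case (S) and $\Sigma=\sigma(e)$ in case (A). Clipping increases neither slope, so (4.4) gives

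$$
\operatorname{err}(\Pi\hat v-x)\ge\frac a2\big(1-\sqrt2\,T\Sigma\big).
$$

It remains to choose $T\ge c\ell_*$ and $e$ so that $T\Sigma\le1/2$ with probability at least $0.9$. There are three possibilities.

- In case (A) with $q\ge\sqrt m\,\Lambda(q)$, we have $\ell_*\le2q$ and $q\ge4$. Take $T=q$. Then $Aw=0$, so $e=0$ suffices.
- In case (A) with $q<\sqrt m\,\Lambda(q)$, we have $q\le m$ because $R$ is large. Apply Lemma 4.3 with the largest power of two $s$ such that $s^6\le q$. Then $\Lambda(s)\asymp\Lambda(q)$ and $s^2/\sqrt R\le1/(s\sqrt m)$, so $\mathbb E\Sigma\le C/\ell_*$.
- In case (S), apply Lemma 4.3 with the largest power of two $s$ such that $s^6\le R$. Again $\mathbb E\Sigma\le C/\ell_*$.

In the last two possibilities, $C$ does not depend on $T$. Take $T$ to be the largest power of two below $\ell_*/(20C)$. It lies in $[4,R]$ for large $R$, and Markov's inequality completes the proof. ∎

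For noiseless data, define the worst-case risk

$$
\mathcal E(\lambda,\gamma)=\sup_{x\in\mathcal X_\ell}\ \mathbb E\sup_{\hat v\in\arg\min F}\operatorname{err}(\Pi\hat v-x).
$$

**Corollary 4.5.** *Let $0<\ell\le1/\varepsilon_R$. For independent masks ($q=1$),*

$$
\inf_\lambda\mathcal E(\lambda,0)\asymp\min\Big\{1,\frac{\sqrt R\,(\log R)^{3/4}}\ell\Big\},\qquad
\inf_{\lambda,\gamma}\mathcal E(\lambda,\gamma)\asymp\min\Big\{1,\frac{\sqrt R}\ell\Big\}.
$$

*For every run length $q$,*

$$
\inf_{\lambda,\gamma}\mathcal E(\lambda,\gamma)\asymp\min\Big\{1,\frac{q+\sqrt{R/q}\,(\log2q)^{3/4}}\ell\Big\}.
$$

*The minimum of the last numerator has order $R^{1/3}(\log R)^{1/2}$, and it is attained at a run length of the same order.*

*Proof.* Combine Theorem 4.4 with Theorem 3.4, letting $\lambda\downarrow0$ and using $\varepsilon_R\le1/\ell$. The error never exceeds $1$.

For $q\le R^{1/4}$, the numerator is at least $cR^{3/8}$. For larger $q$, we have $\Lambda(q)\asymp\Lambda(R)$, and the two terms balance at $q^3\asymp R\Lambda(R)^2$. ∎

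### 4.2. Lower bounds for arbitrary decoders

A *decoder* is any map $\Delta:\mathbb R^{pN}\to\mathbb R^{pS}$, possibly depending on the masks and on $\ell$. If $x,x'\in\mathcal X_\ell$ and $Ax=Ax'$, then every decoder has error at least $\frac12\operatorname{err}(x-x')$ on one of the two volumes.

**Theorem 4.6.** *Let $q=1$. With probability at least $0.9$, for every $\ell>0$ and every decoder,*

$$
\sup_{x\in\mathcal X_\ell}\operatorname{err}(\Delta(Ax)-x)\ge c\min\{1,\sqrt R/\ell\}.
$$

*Proof.* Take $w$ from (4.3) with $T=R$. On each ray, call a voxel open if its mask value is one. Let $e$ equal the mean of $w$ over the open voxels at those voxels, and zero elsewhere. Then $Ae=Aw$ and $\|e\|_\infty\le1$.

Condition on a ray having $t\ge1$ open voxels. The sum $Y$ of $w$ over them is a sum of $t$ samples without replacement from a zero-sum vector in $[-1,1]^R$. These samples are nonpositively correlated, so $\mathbb EY^2\le t$. The squared norm of this ray of $e$ is $Y^2/t$. Hence $\mathbb E\|e\|_2^2\le pS/R$.

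With probability at least $0.9$, we have $\|e\|_2^2\le10pS/R$. On this event,

$$
\sigma(e)\le4\sqrt{10/R}\le13/\sqrt R,\qquad \operatorname{err}(w-e)\ge\tfrac12-\sqrt{10/R}\ge\tfrac14.
$$

With $a'=\min\{1/2,\sqrt R/(13\ell)\}$, both $\frac12+a'w$ and $\frac12+a'e$ lie in $\mathcal X_\ell$. They have the same data and are at distance at least $a'/4$. ∎

The last theorem uses only the fact that each measurement sees a single ray.

**Theorem 4.7.** *Let $\phi_1,\dots,\phi_R\in\mathbb R^\Omega$ be arbitrary, and let $\ell\ge R^{1/3}\log R$. Every decoder satisfies*

$$
\sup_{x\in\mathcal X_\ell}\operatorname{err}(\Delta(Ax)-x)\ge c\,\frac{(R\log R)^{1/3}}\ell .
$$

*Proof.* In this proof, $q$ is the largest power of two not exceeding $(R\log R)^{1/3}$. Put $m=R/q$ and $J=\lfloor\frac12\log_2m\rfloor-3$, so that $\sqrt{mJ}\asymp q$. Given $u:\Omega\to\mathbb R^m$, define a volume $h$ by setting, in every shot,

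$$
h_{(k-1)q+r}(i)=\sin(\pi r/q)\,u_k(i),\qquad k\in[m],\ r\in[q].
$$

Then $Ah=0$ provided that $u(i)\perp\mu(i)$ for all $i$, where

$$
\mu_k(i)=\sum_{r=1}^q\sin(\pi r/q)\,\phi_{(k-1)q+r}(i).
$$

We construct such a $u$ with small variation.

*Construction.* For $\alpha\in[J]$ and $\nu\in2^\alpha\mathbb Z^2$, let

$$
\chi_{\alpha,\nu}(i)=\big(1-2^{-\alpha}|i_1-\nu_1|\big)_+\big(1-2^{-\alpha}|i_2-\nu_2|\big)_+ .
$$

For fixed $\alpha$, these functions sum to one. Let $P_{\alpha,\nu}$ be the orthogonal projection onto the span of $\{\mu(i):i\in\Omega,\ \chi_{\alpha,\nu}(i)>0\}$. Its rank is at most $4^{\alpha+1}$. For $\zeta$ uniform on $\{\pm1\}^m$, put

$$
e_\alpha(i)=\sum_\nu\chi_{\alpha,\nu}(i)P_{\alpha,\nu}\zeta,\qquad u(i)=\zeta-\frac1J\sum_{\alpha=1}^Je_\alpha(i).
$$

For $i\in\Omega$, each $\zeta-e_\alpha(i)$ is orthogonal to $\mu(i)$, and hence so is $u(i)$. Since $\mathbb E\|P\zeta\|_2^2=\operatorname{rank}P$ for an orthogonal projection $P$,

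$$
\big(\mathbb E\|e_\alpha(i)\|_2^2\big)^{1/2}\le2^{\alpha+1}\le\sqrt m/4. \tag{4.5}
$$

*Variation.* All the $e_\alpha$ are supported in one square of side $3W$. The centered second difference of $e_{\alpha'}$ in the direction $i_1$ vanishes unless $i_1\in2^{\alpha'}\mathbb Z$. At the at most $Cp2^{-\alpha'}$ such points of the square, its root-mean-square norm is at most $4\cdot2^{-\alpha'}\cdot2^{\alpha'+1}=8$. The same holds in the direction $i_2$.

Let $\nabla$ be the discrete gradient on $\mathbb Z^2$. Summation by parts and (4.5) give

$$
|\mathbb E\langle\nabla e_\alpha,\nabla e_{\alpha'}\rangle|\le Cp\,2^{\alpha-\alpha'}\qquad(\alpha\le\alpha').
$$

Therefore $\mathbb E\|\nabla u\|_2^2\le Cp/J$. By Cauchy–Schwarz, $\mathbb E\,\mathrm{TV}(u)\le Cp\sqrt{m/J}$.

*Truncation.* Each $u(i)$ is the image of $\zeta$ under a convex combination of orthogonal projections. Hence $\|u(i)\|_2\le\sqrt m$, and Hoeffding's inequality gives

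$$
\mathbb P\big(\|u(i)\|_\infty>\sqrt{8\log m}\big)\le2m^{-3}.
$$

Replace $u(i)$ by zero whenever this event occurs. This preserves orthogonality and adds at most $8pm^{-2}$ to the expected total variation.

After truncation, $Y=(p\sqrt m)^{-1}\sum_{i\in\Omega}\|u(i)\|_2$ lies in $[0,1]$. By (4.5), $\mathbb EY\ge3/4-2m^{-3}\ge2/3$, so $Y\ge1/3$ with probability at least $1/2$. By Markov's inequality, some realization has both $Y\ge1/3$ and $\mathrm{TV}(u)\le Cp\sqrt{m/J}$.

For this realization, $Ah=0$ and

$$
\operatorname{err}(h)=\frac Y{\sqrt2},\qquad \sigma_{xy}(h)\le\frac{\mathrm{TV}(u)}{pm}\le\frac Cq,\qquad \sigma_z(h)\le\frac\pi q,\qquad \|h\|_\infty\le\sqrt{8\log R}.
$$

Since $\ell\ge R^{1/3}\log R$, the two volumes $\frac12\pm(cq/\ell)h$ lie in $\mathcal X_\ell$ for small $c$. They have the same data, and their distance has order $q/\ell$. ∎

**Remark 4.8.** The polynomial gain in Corollary 4.5 comes from the masks. With held masks and $\gamma=0$, averaging within runs produces a minimizer that is constant on runs. For that minimizer, the first term of (3.12) can be replaced by $(q-1)\sigma_z(x)$. Using $\mathcal S_1$ then gives a resolution length of at most $C(q+\sqrt m\,\Lambda(R))$, which has the same order as the coupled model at the best $q$.

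**Remark 4.9.** Theorem 3.4 is uniform over volumes, while Theorem 4.4 uses one grating fixed before the masks are drawn. Corollary 4.5 therefore also holds with the supremum over $x$ inside the expectation. The volumes in Theorems 4.6 and 4.7 depend on the masks. Those theorems limit uniform guarantees and do not exclude better performance by a learned decoder on a particular distribution of specimens.

**Remark 4.10.** Held masks keep the diagonal structure used in [1], so the algorithm given there applies unchanged. For noise with $\|\eta\|_2^2\le\varsigma^2pN$, the choice $\lambda=\varsigma^2\ell/R$ makes the noise term in Theorem 3.4 equal to $C\varsigma/\sqrt{Rq}$, which also decreases with $q$. The advantage of dependent masks does not contradict [6]. The results there are upper bounds for general compressible classes, whereas the present gain uses axial smoothness and large $R$.

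## 5. Conclusion and future work

We determined the resolution of slice-based and axial-coupled TV reconstruction in CS-LSM up to absolute constants. With independent masks, coupling removes a factor $(\log R)^{3/4}$ and attains the best uniform rate that these masks allow. Holding each mask for about $R^{1/3}(\log R)^{1/2}$ slices reduces the resolution length to that same order.

Over all mask designs, the best resolution length lies between the orders $(R\log R)^{1/3}$ and $R^{1/3}(\log R)^{1/2}$. We have not closed this gap. Our results are asymptotic in $R$ and we report no experiments, so the benefit of held masks at the ratios $R=5$ and $R=15$ used in [1] remains to be measured. Sparse specimens and photon noise may lead to different resolution laws and are natural next cases.
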